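\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal Sliding for Composite Variational Inequalities without a
Monotone Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Sliding without a Monotone Component}
\institute{}
\maketitle

\begin{abstract}
Sliding methods save evaluations of one part of a composite operator. Under
the Minty condition, Extragradient Sliding finds a point with
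$\|P(x)+Q(x)\|\le\eps$ using $\cO(L_p^2/\eps^2)$ calls of $P$, provided that
$Q$ is monotone. We remove the monotonicity assumption and determine the
optimal number of calls of every component. For a sum of a fixed number of
$L_i$-Lipschitz operators, our randomized method calls the $i$-th one
$\cO(1+L_iD/\eps+L_i\mu D^2/\eps^2)$ times in expectation. Here $D$ is the
initial distance to a Minty solution and $\mu\le\sum_iL_i$ is the weak
monotonicity constant of the sum. We prove matching lower bounds for
arbitrary dimension-free methods, and we also find the deterministic
complexity. For two non-monotone operators with $L_p\le L_q$, the optimal
number of calls of $P$ is $\Theta(L_pL_qD^2/\eps^2)$ with randomization and
$\Theta(L_q^2D^2/\eps^2)$ without it.
\end{abstract}

\section{Introduction}\label{sec:intro}

Variational inequalities (VIs) give a common language for minimization,
saddle point problems and games. In applications such as adversarial
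training the operator is not monotone. It is also often a sum of terms that
differ greatly in smoothness and in cost. One would then like to evaluate
each term only as often as it needs to be evaluated.

The basic method for Lipschitz VIs is Extragradient \cite{Kor}. If an
$L$-Lipschitz operator has a Minty solution within distance $D$ of the
starting point, Extragradient reaches residual $\eps$ in
$\cO(L^2D^2/\eps^2)$ calls \cite{DL}. For $\mu$-weakly monotone operators,
an inexact proximal scheme needs $\widetilde\cO(L\mu D^2/\eps^2)$ calls
\cite{LRLY}. Later work extended the $\eps^{-2}$ rate to weak Minty problems
\cite{DDJ,AKW,PMC} and obtained bounds polynomial in the dimension and in
$\log(1/\eps)$ \cite{AFSZ}. These methods treat the Lipschitz operator as a
single oracle.

Sliding methods count the oracles separately. For monotone problems they
were developed in \cite{LO,KBBGS,KB}. The work closest to ours is that of
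Emelyanov, Tikhomirov, Beznosikov and Gasnikov \cite{ETBG}. For a Minty
operator $P+Q$ with Lipschitz constants $L_p,L_q$ and \emph{monotone} $Q$,
they show that $\cO(L_p^2D^2/\eps^2)$ calls of $P$ suffice. A communication
bound of the same form, with a similarity constant in place of $L_p$, is
stated for distributed Minty problems in \cite{BTG}. We ask what sliding can
achieve when no component is monotone, and whether these bounds are optimal.

\paragraph{Our contribution.}
We consider a Minty operator $R=F_1+\dots+F_n$ with $L_i$-Lipschitz
components. Let $\mu$ be a weak monotonicity constant of $R$. One can always
take $\mu=\sum_iL_i$, and in the setting of \cite{ETBG} one can take
$\mu=L_p$. We give a randomized method that needs, in expectation,
\[
 \cO\left(1+\frac{L_iD}{\eps}+\frac{L_i\mu D^2}{\eps^2}\right)
 \text{ calls of } F_i,\quad\text{simultaneously for all } i
\]
(Theorem~\ref{th:upper}). None of these counts can be improved, even if the
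other components receive arbitrarily large dimension-free budgets. For
deterministic methods and $\eps\le L_iD/72$, the optimal count contains the
additional term $\mu^2D^2/\eps^2$ (Theorem~\ref{th:lower}). Thus, for two
general Lipschitz components with $L_p\ll L_q$, our method calls $P$ less
often than Extragradient by a factor of order $L_q/L_p$, while no
deterministic method gains more than a constant. Table~\ref{tab} compares
the bounds.

\begin{table}[h]
\centering
\caption{Calls of $P$ and $Q$ for small $\eps$, in units of $D^2/\eps^2$ and
up to constants. Here $L=L_p+L_q$. The earlier count for $Q$ in the first
row results from the inner solver suggested in \cite{ETBG}. The bounds of
\cite{LRLY} carry an extra logarithm. Every entry of the last two columns is
optimal.}\label{tab}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccccc}
\toprule
 & \multicolumn{3}{c}{Earlier work} & \multicolumn{2}{c}{This paper}\\
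Structure & & $P$ & $Q$ & $P$ & $Q$\\
\midrule
$Q$ monotone & \cite{ETBG} & $L_p^2$ & $L_pL$ & $L_p^2$ & $L_pL_q$\\
no monotonicity & \cite{DL} & $L^2$ & $L^2$ & $L_pL$ & $L_qL$\\
$R$ is $\mu$-weakly monotone & \cite{LRLY} & $\mu L$ & $\mu L$ &
 $\mu L_p$ & $\mu L_q$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
Norms and inner products are Euclidean. We write $\one$ for the all-ones
vector, $\Lip G$ for the Lipschitz constant of $G$, and
$\clip(t)=\min\{1,\max\{0,t\}\}$. The number $n\ge2$ of components is fixed,
and the constants in $\cO$ and $\Theta$ depend only on $n$. We use the identity
\begin{equation}\label{eq:id}
 \|x^+-a\|^2=\|x-a\|^2-2\la x-x^+,u-a\ra-\|u-x\|^2+\|x^+-u\|^2 .
\end{equation}

\section{Problem setting}

Given operators $F_i:\R^d\to\R^d$, each with its own oracle, the problem is
\begin{equation}\label{eq:problem}
 \text{find } x^*\in\R^d \text{ such that } R(x^*)=0,
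 \qquad R:=F_1+\dots+F_n .
\end{equation}
An \emph{$\eps$-solution} is a point $x$ with $\|R(x)\|\le\eps$. For $n=2$ we
also write $R=P+Q$, with constants $L_p,L_q$. The standard examples are
$F_i=\nabla f_i$ for the minimization of $\sum_if_i$, and
$F_i=(\nabla_yf_i,-\nabla_zf_i)$ for $\min_y\max_z\sum_if_i(y,z)$. Let $x^0$
be the starting point.

\begin{assumption}\label{as:minty}
There is $x^*$ with $\|x^0-x^*\|\le D$ such that $\la R(x),x-x^*\ra\ge0$ for
all $x\in\R^d$.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $F_i$ is $L_i$-Lipschitz, where $L_i>0$.
\end{assumption}

\begin{assumption}\label{as:weak}
$R$ is $\mu$-weakly monotone with $\mu\ge0$, that is,
$\la R(x)-R(x'),x-x'\ra\ge-\mu\|x-x'\|^2$ for all $x,x'\in\R^d$.
\end{assumption}

Assumption~\ref{as:weak} only names a constant. By Assumption~\ref{as:lip},
it always holds with $\mu$ equal to the sum of $L_i$ over the non-monotone
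components. The best $\mu$ may be much smaller.

\section{Algorithm}

Algorithm~\ref{alg} freezes the components in a set $I$, which may be empty.
For $i\in I$ it stores the value of $F_i$ at a reference point $w_i$.

\begin{algorithm}[h]
\caption{Randomized Extragradient Sliding}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\R^d$
\State \textbf{Parameters:} $I\subseteq\{1,\dots,n\}$ and $\theta>0$ with
 $\sum_{i\in I}p_i\le1$, where $p_i:=2\theta L_i$
\State Set $w_i^0=x^0$ and store $F_i(x^0)$ for $i\in I$
\For{$k=0,1,2,\dots$}
 \State Find an approximate zero $u^k$ of \label{l:sub}
 \Statex \qquad $B^k(u):=\sum_{i\notin I}F_i(u)
   +\sum_{i\in I}\big[F_i(w_i^k)+2L_i(u-w_i^k)\big]+\frac1\theta(u-x^k)$
 \State Set $x^{k+1}=u^k-\theta B^k(u^k)$ and $w_i^{k+1}=w_i^k$ for $i\in I$
 \State Draw $i\in I$ with probability $p_i$, or no index with probability
   $1-\sum_{i\in I}p_i$ \label{l:draw}
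 \If{an index $i$ was drawn}
  \State $x^{k+1}\gets x^{k+1}-\frac1{2L_i}\big(F_i(u^k)-F_i(w_i^k)\big)$,
   \quad $w_i^{k+1}\gets u^k$,\quad store $F_i(u^k)$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

In \cite{ETBG}, $P$ is refreshed at every iteration and the step is
$\theta=1/(2L_p)$. Monotonicity of $Q$ is what makes the subproblem tractable
at such a long step. We take $\theta$ short enough for the subproblem to be
strongly monotone, and keep the old value of $F_i$ for about $1/p_i$
iterations. The resulting bias is cancelled in expectation by a rare, large
correction. The pull $2L_i(u-w_i^k)$ towards the reference point pays for
the variance of this correction.

Several ingredients come from earlier work. The correction is a randomized
form of Tseng's \cite{Tseng}, in the spirit of the random skipping in
\cite{MMSR}. Attraction to a reference point is used in variance reduction
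for VIs \cite{CJST,AM}, and our potential function follows \cite{AM}. The
relative error test \eqref{eq:test} below is that of Solodov and Svaiter
\cite{SS}.

\section{Convergence analysis}

\subsection{The outer iterations}

The following quantities can be computed without oracle calls:
\[
 E_k:=\|u^k-x^k\|^2+\sum_{i\in I}p_i\|u^k-w_i^k\|^2,
 \qquad b_k:=\frac{9E_k}{2\theta^2}.
\]

\begin{theorem}\label{th:outer}
Let Assumptions~\ref{as:minty} and~\ref{as:lip} hold, and suppose that
line~\ref{l:sub} of Algorithm~\ref{alg} ensures
\begin{equation}\label{eq:test}
 2\theta\|B^k(u^k)\|\le\|u^k-x^k\| .
\end{equation}
Then $\|R(u^k)\|^2\le b_k$ for every $k$, and
$\sum_{k\ge0}\E b_k\le9(|I|+1)D^2/\theta^2$. In particular,
\[
 \E\min_{0\le k<K}\|R(u^k)\|^2\le\frac{9(|I|+1)D^2}{\theta^2K}.
\]
\end{theorem}

The proof rests on a descent inequality. Let $\E_k$ denote expectation over
the draw in line~\ref{l:draw} of iteration $k$, given everything before it.

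\begin{lemma}\label{lem:descent}
Under the conditions of Theorem~\ref{th:outer}, the potential
$\Phi_k:=\|x^k-x^*\|^2+\sum_{i\in I}\|w_i^k-x^*\|^2$ satisfies
$\E_k\Phi_{k+1}\le\Phi_k-\frac12E_k$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:descent}.}
We drop the superscript $k$, mark the next iterates by $+$, and sum over
$i\in I$. Put $\Delta_i=F_i(u)-F_i(w_i)$. The definition of $B$ gives
\begin{equation}\label{eq:R}
 \theta R(u)+\sum p_i(u-w_i)=x-u+\theta B(u)+\theta\sum\Delta_i .
\end{equation}
We have $x^+=u-\theta B(u)-\zeta$, where $\zeta=\Delta_i/(2L_i)$ if $i$ is
drawn and $\zeta=0$ if no index is drawn. Hence
\[
 \E_k\zeta=\theta\sum\Delta_i,\qquad
 \E_k\|\zeta\|^2\le\tfrac14\sum p_i\|u-w_i\|^2 .
\]
So $\E_k[x-x^+]$ equals both sides of \eqref{eq:R}. Also, by \eqref{eq:test},
\[
 \E_k\|x^+-u\|^2\le2\theta^2\|B(u)\|^2+2\E_k\|\zeta\|^2\le\tfrac12E_k .
\]
Apply \eqref{eq:id} with $a=x^*$ and use $\la R(u),u-x^*\ra\ge0$:
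\[
 \E_k\|x^+-x^*\|^2\le\|x-x^*\|^2-2\sum p_i\la u-w_i,u-x^*\ra
 -\|u-x\|^2+\tfrac12E_k .
\]
For the reference points,
\begin{align*}
 \E_k\|w_i^+-x^*\|^2-\|w_i-x^*\|^2
 &=p_i\big(\|u-x^*\|^2-\|w_i-x^*\|^2\big)\\
 &=2p_i\la u-w_i,u-x^*\ra-p_i\|u-w_i\|^2 .
\end{align*}
Adding these relations proves the lemma. $\square$

\medskip\noindent{\bf Proof of Theorem~\ref{th:outer}.}
We have $\theta\|\Delta_i\|\le\frac12p_i\|u-w_i\|$. Together with
\eqref{eq:test}, \eqref{eq:R} and the Cauchy--Schwarz inequality, this gives
\[
 \theta^2\|R(u)\|^2\le\tfrac94\Big(\|u-x\|+\sum p_i\|u-w_i\|\Big)^2
 \le\tfrac94\Big(1+\sum p_i\Big)E_k\le\theta^2b_k .
\]
By Lemma~\ref{lem:descent}, $\sum_k\E E_k\le2\Phi_0\le2(|I|+1)D^2$. $\square$

\begin{remark}
Freeze only $P$ and take $\theta=1/(2L_p)$. The method is then deterministic,
and Theorem~\ref{th:outer} gives the estimate of \cite[Theorem~1]{ETBG}, up
to a constant, without monotonicity of $Q$. However, the subproblem may now
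be hard. Theorem~\ref{th:lower} implies that for $L_q\gg L_p$ it cannot in
general be solved with a dimension-free number of calls of $Q$. This is why
shorter steps and $p_i<1$ are needed.
\end{remark}

\subsection{Oracle complexity}

The main theorem counts all calls, including those made in line~\ref{l:sub}.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:minty}--\ref{as:weak} hold, let $\eps>0$, and put
\[
 \Lambda=\frac D\eps+\frac{\mu D^2}{\eps^2},\qquad
 \nu=\mu+\frac\eps D,\qquad \theta=\frac1{2n\nu},\qquad I=\{i:L_i\le\nu\}.
\]
\begin{enumerate}
\item[(a)] Run Algorithm~\ref{alg} with the inner solver of
Lemma~\ref{lem:inner}, and return $u^k$ as soon as $b_k\le\eps^2$. The method
stops almost surely, its output is an $\eps$-solution, and for every $i$ the
expected number of calls of $F_i$ is $\cO(1+L_i\Lambda)$.
\item[(b)] A deterministic variant finds an $\eps$-solution with
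$\cO(1+L_i\Lambda+\mu^2D^2/\eps^2)$ calls of $F_i$ for every $i$.
\end{enumerate}
\end{theorem}

The inner solver combines the sliding step of \cite{KBBGS}, nested as in
\cite{KB}, with recursive regularization \cite{AZ,CL,LOZ}. A closely related
multi-oracle routine appears in \cite[Section~3.3]{NC}. We claim no novelty
for the solver and prove the version we need.

\begin{lemma}\label{lem:inner}
Let $B(u)=G_1(u)+\dots+G_m(u)+\alpha u-g$ be $\sigma$-strongly monotone, where
$G_i$ is $\ell_i$-Lipschitz and $\alpha\in\R$, $g\in\R^d$ are known. Given any
$x$, a deterministic procedure finds $u$ with
$\|B(u)\|\le\frac\sigma2\|u-x\|$ using at most $C^m(1+\ell_i/\sigma)$ calls
of each $G_i$. Here $C$ is an absolute constant.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:inner}.}
We use induction on $m$. For $m=0$ return $g/\alpha$. For $m\ge1$ replace
each $\ell_i$ by $\max\{\ell_i,\sigma\}$, and reorder so that $\ell:=\ell_m$
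is the smallest.

\emph{One step.} Let $A$ have the same form and the same components as $B$.
Suppose that $A$ is $s$-strongly monotone with $0<s\le\ell$, and let $a$ be
its zero. Given $z$, the operator
\[
 \widehat A(u)=A(u)-G_m(u)+G_m(z)+3\ell(u-z)
\]
is $2\ell$-strongly monotone and has $m-1$ components. By induction we find
$u$ with $\|\widehat A(u)\|\le\ell\|u-z\|$. Put $z^+=z-A(u)/(3\ell)$. This
step costs at most $4C^{m-1}\ell_i/\ell$ calls of $G_i$. Since
$3\ell(u-z^+)=\widehat A(u)+G_m(u)-G_m(z)$, we have
$\|u-z^+\|\le\frac23\|u-z\|$. Now \eqref{eq:id} gives
\[
 \|z^+-a\|^2\le\|z-a\|^2-\frac59\|u-z\|^2-\frac{2s}{3\ell}\|u-a\|^2
 \le\Big(1-\frac s{4\ell}\Big)\|z-a\|^2 .
\]
The first of these inequalities also yields
\begin{equation}\label{eq:last}
 \|u-z\|\le2\|z-a\|,\qquad \|A(u)\|\le5\ell\|u-z\|\le10\ell\|z-a\| .
\end{equation}

\emph{The procedure.} Let $\kappa=1/100$ and $\sigma_j=2^j\sigma$, and choose
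$J\ge0$ with $\sigma_J\le\ell<2\sigma_J$. Set $A_0=B$ and $z_{-1}=x$. For
$j=0,\dots,J$, obtain $z_j$ from $z_{j-1}$ by $\lceil40\ell/\sigma_j\rceil$
steps for $A_j$, and put $A_{j+1}(u)=A_j(u)+\sigma_j(u-z_j)$. Finally, make
one step for $A_J$ from $z_J$ and return its point $u$. There are at most
$83\ell/\sigma$ steps in total, which gives the claimed cost.

The operator $A_j$ is $\sigma_j$-strongly monotone, so its zero $a_j$
satisfies $\|z_j-a_j\|\le\kappa\|z_{j-1}-a_j\|$. Since
$A_j(a_{j+1})=\sigma_j(z_j-a_{j+1})$, monotonicity gives
$\la z_j-a_{j+1},a_{j+1}-a_j\ra\ge0$. Hence $\|z_j-a_{j+1}\|\le\|z_j-a_j\|$.
With $\delta=\|x-a_0\|$ we obtain
\[
 \|z_j-a_j\|\le\kappa^{j+1}\delta\quad(j\le J),\qquad
 \|z_{j+1}-z_j\|\le2\kappa^{j+1}\delta\quad(j<J).
\]
By \eqref{eq:last}, it follows that $\|u-z_j\|\le4\kappa^{j+1}\delta$ and
$\|A_J(u)\|\le10\sigma(2\kappa)^{J+1}\delta$. Therefore
\[
 \|B(u)\|\le\|A_J(u)\|+\sum_{j=0}^{J-1}\sigma_j\|u-z_j\|
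 \le28\kappa\sigma\delta\le\sigma\delta/3 .
\]
Strong monotonicity gives $\|u-a_0\|\le\delta/3$. So $\|u-x\|\ge2\delta/3$,
and the claim follows. $\square$

\medskip\noindent{\bf Proof of Theorem~\ref{th:upper}.}
(a) Up to a constant vector,
\[
 B^k=R+\sum_{i\in I}(2L_i\Id-F_i)+\theta^{-1}\Id .
\]
Each $2L_i\Id-F_i$ is monotone and $\theta^{-1}-\mu\ge n\nu$. Thus $B^k$ is
$\sigma$-strongly monotone with $\sigma=n\nu=1/(2\theta)$.
Lemma~\ref{lem:inner} with $x=x^k$ ensures \eqref{eq:test}. It makes no calls
of the frozen components and $\cO(L_i/\nu)$ calls of $F_i$ for $i\notin I$.

Let $K$ be the first index with $b_K\le\eps^2$. Then
$K\le\eps^{-2}\sum_kb_k$. Theorem~\ref{th:outer} and $\nu D\ge\eps$ give
\[
 \E[K+1]=\cO(\nu^2D^2/\eps^2)=\cO(\nu\Lambda),\qquad \|R(u^K)\|\le\eps .
\]
This proves the bound for $i\notin I$. Let $i\in I$. The event $\{K>k\}$ is
determined before the draw of iteration $k$. So the expected number of calls
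of $F_i$ is $1+p_i\E K=\cO(1+L_i\Lambda)$, because $p_i=L_i/(n\nu)$.

(b) If $I$ is empty, the method is already deterministic. Otherwise treat
$\sum_{i\in I}F_i$ as a single frozen component with Lipschitz bound $n\nu$.
It is drawn with probability $2\theta n\nu=1$, and the argument above applies.
Each $F_i$ with $i\in I$ is now called $K+1=\cO(1+\mu^2D^2/\eps^2)$ times.
$\square$

\section{Lower bounds}

Fix $L_1,\dots,L_n,\mu,D,\eps$ and let $x^0=0$. A \emph{method} knows these
parameters and the dimension. It adaptively queries any components at any
points and then outputs a point. It has \emph{budget} $(N_1,\dots,N_n)$ if it
never calls $F_i$ more than $N_i$ times, where the integers $N_i$ do not
depend on the dimension. It is \emph{successful} if it outputs an
$\eps$-solution with probability at least $1/2$ on every instance satisfying
Assumptions~\ref{as:minty}--\ref{as:weak}, in every dimension. By Markov's
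inequality, the method of Theorem~\ref{th:upper}(a) is successful with a
budget of $2n$ times its bounds on the expected counts.

\begin{theorem}\label{th:lower}
Let $0<\mu\le\max_jL_j$. Consider a successful method with budget
$(N_1,\dots,N_n)$ and any index $i$.
\begin{enumerate}
\item[(a)] Even if the method is randomized,
\[
 N_i+1\ge\max\left\{\frac{L_iD}{8\eps},\
 \frac{L_i\mu D^2}{2^{12}\eps^2}\right\}.
\]
\item[(b)] If the method is deterministic and $\eps\le L_iD/72$, then also
\[
 N_i+1\ge\frac{\mu^2D^2}{2^{15}\eps^2}.
\]
\end{enumerate}
\end{theorem}

The restriction $\mu\le\max_jL_j$ affects only constants, since
$\mu=n\max_jL_j$ is always admissible in Theorem~\ref{th:upper}.

We use the classical framework of chains, resisting oracles and random
embeddings \cite{NY,WS,CDHS}. For convex sums, \cite{WS} established a gap
between randomized and deterministic methods that grows with the number of
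components. The gap here is unbounded already for two components.

Call $g:\R^m\to\R^m$ a \emph{chain with threshold $\tau>0$} if the following
holds for $t=0,\dots,m-1$. Whenever $z_j\le\tau$ for all $j>t$, we have
$g(z)=g(z_1,\dots,z_t,0,\dots,0)$, and this vector is supported on the first
$t+1$ coordinates.

We construct two chains. The first satisfies the Minty inequality with
positive slack until its end is reached. The second can be arbitrarily long
and keeps unit norm until its end is reached, yet it uses up only a bounded
amount of slack. It is in the spirit of the Lipschitz maps without approximate
fixed points in \cite{LS}, but we also need its values to be nonnegative.

\begin{lemma}\label{lem:S}
Let $T\ge1$ and $\gamma\in(1,2]$. There are a $\gamma$-Lipschitz chain
$S:\R^T\to[0,1]^T$ with threshold $\tau_S\le1/4$ and a number $h>0$ with
$h^2\ge\max\{\frac1{4T},\frac{3(\gamma-1)}{16}\}$ such that
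$G(y):=y-S(y)$ satisfies:
\begin{enumerate}
\item[(i)] $\la G(y),y-\one\ra\ge0$ for all $y$;
\item[(ii)] if $\min_jy_j\le1/2$, then $\|G(y)\|\ge h$ and
$\la G(y),y-\one\ra\ge h^2/4$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:S}.}
Let $h=\frac12(\sum_{j=0}^{T-1}\gamma^{-2j})^{-1/2}$. The bound on $h^2$
follows from $4h^2\ge\max\{1/T,1-\gamma^{-2}\}$. Put $a=h^2/(4T)\le1/16$ and
\[
 \phi(t)=\clip\big(a+\gamma(t-a)\big),\qquad
 S(y)=\big(1,\phi(y_1),\dots,\phi(y_{T-1})\big).
\]
This is a $\gamma$-Lipschitz chain with $\tau_S=a(1-1/\gamma)$. Write $g=G(y)$.

Suppose that $y_l\le1/2$. Let $k\le l$ be the largest index with $S_k(y)=1$.
Then $y_k-a=1-a+g_k$. For $k<j\le l$ we have $S_j(y)<1$, so
$y_j-a\ge\gamma(y_{j-1}-a)+g_j$. Hence
\[
 \tfrac12-a\ge\gamma^{k-l}(y_l-a)\ge1-a+\sum_{j=k}^l\gamma^{k-j}g_j .
\]
The Cauchy--Schwarz inequality gives $\|g\|\ge h$.

Next, for every $y$,
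\[
 2\la g,y-\one\ra=\|g\|^2+\|y-\one\|^2-\|S(y)-\one\|^2 .
\]
For $t\ge a$ we have $\min\{t,1\}\le\phi(t)\le1$, so $|1-\phi(t)|\le|1-t|$.
For $t<a$ we have $(1-\phi(t))^2\le1\le(1-t)^2+2a$. Thus the right-hand side
is nonnegative if $\min_jy_j>1/2$. Otherwise it is at least $h^2-2Ta=h^2/2$.
$\square$

\begin{lemma}\label{lem:v}
For every $M\ge1$ there is a $1$-Lipschitz chain $v:\R^M\to[0,1]^M$ with
threshold $M^{-1/2}$ such that $\la v(z),z\ra\le3$ and $\|v(z)\|\le1$ for all
$z$. Moreover, $\|v(z)\|=1$ whenever $z_M\le M^{-1/2}$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:v}.}
Define angles $\varphi_0=\pi/2$ and
$\varphi_j=\min\{\pi/2,\max\{0,z_j-M^{-1/2}\}\}$ for $j\ge1$. Define unit
vectors $V_0=(1)$ and
$V_k=(V_{k-1}\cos\varphi_k,\sin\varphi_k)\in\R^{k+1}$. Let $v(z)$ consist of
the first $M$ coordinates of $V_M$. Explicitly,
\[
 v_j(z)=c_{j-1}\sin\varphi_{j-1},\qquad
 c_j:=\prod_{i=j+1}^M\cos\varphi_i\quad(-1\le j\le M).
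\]
This formula gives the chain property. The claims about the norm follow from
$\|v(z)\|=\cos\varphi_M$. If primes refer to a second point $z'$, then
\begin{align*}
 \|V_k-V_k'\|^2
 &=\cos\varphi_k\cos\varphi_k'\,\|V_{k-1}-V_{k-1}'\|^2
   +2-2\cos(\varphi_k-\varphi_k')\\
 &\le\|V_{k-1}-V_{k-1}'\|^2+(z_k-z_k')^2 .
\end{align*}
So $v$ is $1$-Lipschitz.

On $[0,\pi/2]$, both $\sin^2\varphi$ and $\varphi^2\cos\varphi$ are at most
$2(1-\cos\varphi)$. For the latter, use
$1-\cos\varphi=\int_0^\varphi(\varphi-t)\cos t\,dt$. Since
$c_{j-1}=c_j\cos\varphi_j$, we get
\[
 v_j\varphi_j\le\tfrac12c_{j-1}\sin^2\varphi_{j-1}
 +\tfrac12c_j\varphi_j^2\cos\varphi_j
 \le(c_{j-1}-c_{j-2})+(c_j-c_{j-1}).
\]
Summing gives $\sum_jv_j\varphi_j\le2$. If $v_j>0$, then $\varphi_j<\pi/2$, so
$z_j\le\varphi_j+M^{-1/2}$. Therefore
$\la v(z),z\ra\le2+M^{-1/2}\sum_jv_j\le3$. $\square$

\medskip
In both parts of the proof, put $P=F_i$, and let $Q$ be a component with the
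largest constant $L_j$ among $j\ne i$. All other components are zero. We write
$L_p,L_q,N_p,N_q$ accordingly and set
\[
 T=N_p+1,\qquad r=8\eps/\mu .
\]
Note that $\mu>L_p$ implies $\mu\le L_q$.

\medskip\noindent{\bf Proof of Theorem~\ref{th:lower}(a).}
Suppose that the bound fails.

\emph{Step 1: an instance in known coordinates.} Let $M=N_q+1$,
$s=D/\sqrt T$, $\alpha=L_p/4$, $\gamma=1+\min\{1,\mu/L_p\}$ and
$\psi(t)=\clip(2-4t)$. On $\R^T\times\R^M$ define the bounded maps
\[
 P_0(y,z)=\big(-\alpha sS(y/s),\,0\big),\qquad
 Q_0(y,z)=\big(0,\,-\beta\psi(y_T/s)\,v(z/r)\big),
\]
with $\beta$ chosen below. Put
\[
 R_0(y,z):=\alpha(y,z)+P_0(y,z)+Q_0(y,z)
 =\big(\alpha sG(y/s),\ \alpha z-\beta\psi(y_T/s)v(z/r)\big)
\]
and $\tau=\min\{s\tau_S,r/\sqrt M\}$. We claim that:
\begin{enumerate}
\item[(A)] $R_0$ satisfies the Minty inequality at $(s\one,0)$, a point of
norm $D$;
\item[(B)] $\|R_0(y,z)\|>\eps$ whenever $y_T\le\tau$ and $z_M\le\tau$;
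\item[(C)] $\Lip Q_0\le\frac12\min\{\mu,L_q\}$.
\end{enumerate}

If $T<L_pD/(8\eps)$ or $\mu\le8L_p$, take $\beta=0$. Then (C) is trivial and
(A) follows from Lemma~\ref{lem:S}(i). For (B), Lemma~\ref{lem:S}(ii) gives
\[
 \|R_0(y,z)\|^2\ge\alpha^2s^2h^2\ge
 \max\left\{\frac{L_p^2D^2}{64T^2},\frac{3(\gamma-1)L_p^2D^2}{256T}\right\}.
\]
If $T<L_pD/(8\eps)$, the first term exceeds $\eps^2$. Otherwise
$\gamma-1\ge\mu/(8L_p)$ and $T<2^{-12}L_p\mu D^2/\eps^2$, so the second term
does.

In the remaining case, $8L_p<\mu\le L_q$ and $T<2^{-12}L_p\mu D^2/\eps^2$.
Hence $\gamma=2$, $\alpha s^2\ge128\eps r$ and $s\ge4r$. Take $\beta=2\eps$.
Then $\Lip Q_0\le2\eps(4/s+1/r)\le\mu/2$, which is (C). If $y_T\ge s/2$, then
$Q_0(y,z)=0$ and the inequality in (A) holds as before. If $y_T<s/2$, then
Lemmas~\ref{lem:S}(ii) and~\ref{lem:v} give
\[
 \la R_0(y,z),(y-s\one,z)\ra\ge\tfrac3{64}\alpha s^2-6\eps r\ge0 .
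\]
In the situation of (B) we have $\psi(y_T/s)=1$ and $\|v(z/r)\|=1$, so
\[
 \|\alpha z-2\eps v(z/r)\|^2\ge4\eps^2-12\alpha\eps r
 =(4-24L_p/\mu)\eps^2>\eps^2 .
\]

\emph{Step 2: embedding.} Let $m=T+M$. An injection
$\pi:\{1,\dots,m\}\to\{1,\dots,d\}$ assigns a position to each coordinate of
$(y,z)$. Let $U:\R^m\to\R^d$ be the corresponding isometry. With
$\chi(x)=\clip(2-\|x\|/\rho)$, define
\[
 P(x)=\alpha x+\chi(x)UP_0(U^\top x),\qquad Q(x)=\chi(x)UQ_0(U^\top x),
\]
and let $x^*=U(s\one,0)$. We check that this instance is admissible once
$\rho$ is large enough, independently of $d$ and $\pi$.

By (C) and $\Lip P_0\le\alpha\gamma$,
\[
 \alpha+\Lip P_0\le\tfrac34L_p,\qquad \Lip Q_0\le\tfrac12L_q,\qquad
 \Lip P_0+\Lip Q_0-\alpha\le\tfrac34\mu .
\]
Let $H$ bound $\|P_0\|$ and $\|Q_0\|$. The factor $\chi$ adds at most $H/\rho$
to each Lipschitz constant. So Assumptions~\ref{as:lip} and~\ref{as:weak} hold
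for large $\rho$. For $\|x\|\le\rho$ we have the orthogonal decomposition
\[
 R(x)=UR_0(U^\top x)+\alpha(x-UU^\top x).
\]
On this ball, the Minty inequality follows from (A), and
$\|R(x)\|\ge\|R_0(U^\top x)\|$. For $\|x\|>\rho$ and large $\rho$, the bound
$\|R(x)-\alpha x\|\le2H$ gives both the Minty inequality and $\|R(x)\|>\eps$.

\emph{Step 3: hiding the coordinates.} Fix the random bits of the method. We
sample $\pi$ while simulating its run. After the point of the $t$-th call of
$P$ is chosen, draw the position of $y_t$ uniformly from the unused positions.
Do the same for $z_t$ at the $t$-th call of $Q$. Answer a query $x$ as if
$U^\top x$ were zero in all coordinates whose positions were undrawn when $x$
was chosen. By the chain property, this answer is determined by $x$ and the
positions drawn so far. After the output, draw the remaining positions, which
include those of $y_T$ and $z_M$. The resulting $\pi$ is uniform.

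Call a query or the output \emph{bad} if it has norm at most $2\rho$ and
exceeds $\tau$ at the position of a coordinate that was undrawn when the point
was chosen. A point of norm at most $2\rho$ has at most $4\rho^2/\tau^2$
entries above $\tau$. Given the past, each undrawn position is uniform over at
least $d-m$ values. There are at most $m$ points to consider, so a bad point
occurs with probability at most $4m^2\rho^2/(\tau^2(d-m))$. This is at most
$1/4$ for large $d$.

Suppose that no point is bad. Then all simulated answers are true answers.
This follows from the chain property, from $\psi(y_T/s)=\psi(0)$ for
$y_T\le\tau$, and from $\chi(x)=0$ for $\|x\|>2\rho$. By (B) and Step~2, the
output is not an $\eps$-solution. Averaging over the random bits, we find a
fixed $\pi$ on which the method succeeds with probability at most $1/4$. This
is a contradiction. $\square$

\medskip
Against a deterministic method we can do more. We make $P$ vanish wherever it
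is queried, and use it to restore the Minty inequality elsewhere.

\medskip\noindent{\bf Proof of Theorem~\ref{th:lower}(b).}
For $\mu\le8L_p$ the claim follows from (a). So let $8L_p<\mu\le L_q$, and
suppose that the bound fails. Then $48r^2T\le D^2$, and in particular
$r\le D/4$.

Let $M=N_p+N_q+1$ and $d=2M+1$. While running the method, we build a matrix
$U$ with orthonormal columns $U_1,\dots,U_M$. Write $\bar v(x)=v(U^\top x/r)$.
Answer every query to $P$ by $0$, and every query $x$ to $Q$ by
$-2\eps U\bar v(x)$. Let $x_1,\dots,x_M$ be these queries in order, followed
by the output, repeated if necessary. Once $x_j$ is known, choose $U_j$
orthogonal to $x_1,\dots,x_j$ and to the earlier columns. Then
$\la x_j,U_l\ra=0$ for all $l\ge j$. By the chain property, the answer at $x_j$
involves only $U_1,\dots,U_j$, so the run is well defined. Moreover,
$\|\bar v(x_j)\|=1$ for every $j$.

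Choose a unit vector $e$ orthogonal to all $x_j$ and $U_j$. Let $X$ consist of
the origin and the queries to $P$, so that $|X|\le T$. Let $\omega\ge0$ be the
coordinatewise maximum of the unit vectors $\bar v(x')$, $x'\in X$. Then
$\|\omega\|^2\le T$. Define
\begin{gather*}
 \lambda(x)=\clip\big(1-\la x,e\ra/r\big),\qquad
 \eta(x)=\clip\big(2\dist(x,X)/r\big),\\
 P(x)=-\tfrac13L_pr\lambda(x)\eta(x)e,\qquad
 Q(x)=-2\eps\lambda(x)U\bar v(x),
\end{gather*}
and $x^*=6rU\omega+\frac D2e$. We have $\Lip P\le L_p$ and
$\Lip Q\le4\eps/r=\mu/2$. Thus $R$ is $\mu$-Lipschitz, and
Assumptions~\ref{as:lip} and~\ref{as:weak} hold. Also
$\|x^*\|^2\le36r^2T+D^2/4\le D^2$.

We verify the Minty inequality. If $\lambda(x)=0$, then $R(x)=0$. Otherwise
$\la x,e\ra<r\le D/4$. Lemma~\ref{lem:v} and $L_pD\ge72\eps$ then give
\begin{align*}
 \frac{\la R(x),x-x^*\ra}{\lambda(x)}
 &\ge2\eps r\big(6\la\bar v(x),\omega\ra-3\big)+\frac{L_prD}{12}\eta(x)\\
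 &\ge6\eps r\big(2\la\bar v(x),\omega\ra+\eta(x)-1\big).
\end{align*}
If $\eta(x)=1$, this is nonnegative because $\bar v(x)\ge0$ and $\omega\ge0$.
Otherwise $\|x-x'\|<r/2$ for some $x'\in X$, and
\[
 \la\bar v(x),\omega\ra\ge\la\bar v(x),\bar v(x')\ra
 \ge1-\|\bar v(x)-\bar v(x')\|\ge\tfrac12 .
\]
So Assumption~\ref{as:minty} holds.

Since $\lambda(x_j)=1$ for all $j$ and $\eta=0$ on $X$, this instance produces
exactly the answers given during the run. The method therefore outputs $x_M$.
The values of $P$ and $Q$ are orthogonal, so $\|R(x_M)\|\ge\|Q(x_M)\|=2\eps$.
This is a contradiction. $\square$

\begin{corollary}\label{cor}
Let $R=P+Q$ satisfy Assumptions~\ref{as:minty} and~\ref{as:lip}, and let
$\eps\le\min\{L_p,L_q\}D/72$.
\begin{enumerate}
\item[(i)] If nothing else is assumed and $L_p\le L_q$, the optimal randomized
budgets are
\[
 N_p=\Theta\big(L_pL_qD^2/\eps^2\big),\qquad
 N_q=\Theta\big(L_q^2D^2/\eps^2\big).
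\]
Both optimal deterministic budgets are $\Theta(L_q^2D^2/\eps^2)$.
\item[(ii)] If $Q$ is monotone, as in \cite{ETBG}, then for every ratio
$L_q/L_p$ the optimal randomized budgets are
\[
 N_p=\Theta\big(L_p^2D^2/\eps^2\big),\qquad
 N_q=\Theta\big(L_pL_qD^2/\eps^2\big).
\]
\end{enumerate}
In each case one method attains both budgets.
\end{corollary}

\noindent{\bf Proof of Corollary~\ref{cor}.}
For (i), apply Theorem~\ref{th:upper} with $\mu=2L_q$ and
Theorem~\ref{th:lower} with $\mu=L_q$. For the upper bounds in (ii), take
$\mu=L_p$.

For the lower bounds in (ii), take any instance with Lipschitz constants
$L_p/3$, $L_q/3$ and with $\mu=L_p/3$. Then $Q=R-P$ is $\ell$-weakly monotone
with $\ell=\min\{L_q/3,2L_p/3\}$. The pair $(P-\ell\Id,Q+\ell\Id)$ has the same
sum and equivalent oracles, and it belongs to the class in (ii). So
Theorem~\ref{th:lower}(a) applies. $\square$

\begin{remark}
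The method needs the constants $L_i$, $\mu$ and $D$. We have not optimized the
dependence on $n$, which is exponential in Lemma~\ref{lem:inner}, as it is in
\cite{KB}. The deterministic complexity is determined here only for
$\eps\le L_iD/72$. The hard instances are general operators, so better bounds
for gradient or saddle point operators are not excluded. The results are
theoretical, and we report no numerical experiments.
\end{remark}

\end{document}
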